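# Projection-Free Online Learning without Curvature: Optimal Regret for Random and Smoothed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With one call per round to a Linear Optimization Oracle (LOO), the best dimension-free regret in Online Convex Optimization is now known to be of order $T^{3/4}$, whereas strongly convex feasible sets allow $\widetilde O(\sqrt T)$. We show that in supervised learning no curvature is needed once the features arrive in random order. Consider losses $x\mapsto \ell_t(\langle a_t,x\rangle)$, where $\ell_t$ is convex, Lipschitz and chosen by an adaptive adversary, and the features $a_t$ are i.i.d. from an unknown distribution or form a shuffled data set. We give an algorithm that makes one LOO call per round and has expected regret $O(\sqrt T\ln T)$ on every convex set, in every dimension.

We then determine the whole transition to the worst case. If the adversary may draw each feature from any law with density at most $\beta$ relative to a known measure, the minimax regret with one call per round is
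$$\widetilde\Theta\Big(\min\big\{\beta^{1/4}\sqrt T,\ \ (\ln e\beta)^{1/6}\,T^{2/3},\ \ T^{3/4}\big\}\Big).$$
The lower bound holds for all randomized learners.

## 1 Introduction

This paper is about Online Convex Optimization (OCO) when the feasible set is accessible only through linear optimization. In each of $T$ rounds, a learner commits to a point $x_t$ of a compact convex set $\mathcal C\subset\mathbb R^d$. An adversary who has seen $x_t$ answers with a convex loss $f_t$. The regret is the learner's total loss minus that of the best point of $\mathcal C$.

Online Gradient Descent (OGD) has the optimal regret $O(\sqrt T)$ in every dimension [Zin03], but it projects onto $\mathcal C$. Projection-free algorithms call a Linear Optimization Oracle (LOO) instead. Ideally, one call per round would preserve the dimension-free $\sqrt T$ regret on every set.

In the worst case this is impossible. Online Frank–Wolfe has regret $O(T^{3/4})$ [HK12], and matching lower bounds were recently proved [WGKT26, Sin26, Agg26]. In fact, $\sqrt T$ regret requires $\Omega(T^2)$ calls [Agg26]. Mhammedi [Mha22] obtained $\widetilde O(\sqrt T)$ regret with two calls per round when $\mathcal C$ is strongly convex. However, the sets that motivate the subject, such as nuclear-norm balls and flow or matroid polytopes, have flat faces. His method for adding curvature to such sets needs $\widetilde O(d)$ calls per round and gives regret of order $T^{2/3}$.

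We leave the set arbitrary and use the form that losses take in supervised learning:
$$f_t(x)=\ell_t(\langle a_t,x\rangle).\tag{1}$$
Here $a_t$ is a feature vector, and the convex Lipschitz function $\ell_t$ carries the label. If the adversary picks $a_t$ freely, then (1) includes all linear losses and is as hard as general OCO. We show that the $T^{3/4}$ barrier comes entirely from the adversary's control of the features, and we determine how the regret grows with that control.

**Contributions.** Our first result (Theorem 7) concerns features that are i.i.d. or randomly ordered. One LOO call per round then gives $O(\sqrt T\ln T)$ regret on every convex set. The bound involves no dimension, curvature or condition number. The feature distribution is unknown, and the functions $\ell_t$ may be nonsmooth and fully adversarial. Both the regret and the number of calls are optimal up to logarithms.

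Our second result (Theorem 12) gives the minimax regret when the law of each feature is chosen adaptively, with density at most $\beta$ relative to a known measure. Up to powers of $\ln T$, it equals
$$\mathcal R(\beta,T):=\min\big\{(\beta\ln e\beta)^{1/4}\sqrt T,\ \ (\ln e\beta)^{1/6}\,T^{2/3},\ \ T^{3/4}\big\}.\tag{2}$$
With projections the regret is $\Theta(\sqrt T)$ for all $\beta$, so the three regimes are due to the oracle alone. The result also covers fully adversarial features from a known list of size $N$, such as matrix entries, by taking $\beta=N$.

| Feasible set | Losses | Calls per round | Regret | Reference |
|---|---|---|---|---|
| General | General | 1 | $\Theta(T^{3/4})$ | [HK12, WGKT26, Sin26, Agg26] |
| Strongly convex | General | 2 | $\widetilde O(\sqrt T)$ | [Mha22] |
| Condition number $\kappa$ | General | $\widetilde O(d)$ | $\widetilde O((\kappa T)^{2/3})$ | [Mha22] |
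| General | Smooth | 1 | $O(\sqrt d\,T^{2/3})$ | [HM20] |
| General | (1), random order | 1 | $O(\sqrt T\ln T)$ | **Theorem 7** |
| General | (1), density at most $\beta$ | 1 | $\widetilde\Theta(\mathcal R(\beta,T))$ | **Theorem 12** |

**Related Works.** Earlier improvements on $T^{3/4}$ use curvature [Mha22], polyhedral structure [GH16], smooth losses [HM20], or losses that are i.i.d. in their entirety [HK12]. Regret $\widetilde O(\sqrt T)$ is also possible with $\widetilde O(d)$ calls per round on average [HHLL18].

Random features with adversarial labels go back to [LM09]. Oracle-efficient learning under a density bound was studied in [BDGR22, HHSY22]. The closest results are [BH26, VBRS26], which do not need to know the feature distribution or the reference measure. In that literature the learner draws a random hypothesis or predicts improperly, and it competes with the best hypothesis. Our learner must commit to one point of a convex set before seeing the feature, and it competes with the whole set. A random extreme point does not suffice, because its expected convex loss can exceed the loss of its mean by a constant.

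We use several known ideas:

- the distance penalty of [CO18];
- perturbed leaders and their smoothed potential [KV05, ALST14];
- double sampling [HW87] and covers built by the perceptron [Zha02];
- level methods [LNN95] and the movement bound for Steiner points [BKLLS20].

The question of when a random convex hull contains the mean is studied in [HLO23]. Our lower bound combines the sparsity argument on the simplex [Jag13] with changing losses that keep one comparator ahead of the points found so far, as in [Sin26].

**Outline.** Section 2 fixes the model and Section 3 presents two building blocks. Section 4 contains the main algorithm. Section 5 treats smoothed features and gives the lower bound. Section 6 discusses limitations. Full proofs are in Appendix A.

## 2 Notation and Definitions

Let $\mathbb B$ be the Euclidean unit ball. We assume that $\mathcal C\subseteq\mathbb B$ and that subgradients have norm at most $1$. For radius $R$ and Lipschitz constant $L$, multiply all regret bounds by $LR$. The letters $C,c$ denote positive absolute constants, $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors (only powers of $\ln T$ in our results), and $Z$ is a standard Gaussian vector.

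The LOO is a fixed measurable map $\mathcal O(\theta)\in\arg\max_{v\in\mathcal C}\langle\theta,v\rangle$. The learner has no other information about $\mathcal C$, and its plays must be feasible almost surely for every set and oracle. In round $t$ it makes its calls, plays $x_t$, and observes $g_t\in\partial f_t(x_t)$. We write $\mathbb E_t$ for expectation given the history up to and including $x_t$. We bound
$$\mathrm{Reg}_T:=\max_{u\in\mathcal C}\sum_{t=1}^T\langle g_t,x_t-u\rangle,$$
which is at least the regret and equals it for linear losses.

**Definition 1.** The *support function* of a nonempty compact set $\mathcal K$ is $\sigma_{\mathcal K}(\theta):=\max_{v\in\mathcal K}\langle\theta,v\rangle$. Its *Gaussian width* is $\omega(\mathcal K):=\mathbb E\,\sigma_{\mathcal K}(Z)\ge 0$.

**Definition 2.** A *gradient set* is a compact convex set $\mathcal G=-\mathcal G\subseteq\mathbb B$. The losses are *$\mathcal G$-bounded* if $\mathbb E_t\,g_t\in\mathcal G$ for all $t$.

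Since $\omega(\mathcal G)\ge\mathbb E|\langle n,Z\rangle|=\sqrt{2/\pi}\,\|n\|$ for $n\in\mathcal G$, we have
$$2\|n\|\le3\,\omega(\mathcal G)\qquad\text{for all }n\in\mathcal G.\tag{3}$$

**Definition 3.** In the *feature model*, the losses have the form (1) with $a_t\in\mathbb B$. The adversary chooses a convex $1$-Lipschitz $\ell_t$ after seeing $x_t$ and $a_t$. The learner then observes $a_t$ and $g_t=\zeta_ta_t$, where $\zeta_t\in\partial\ell_t(\langle a_t,x_t\rangle)\subseteq[-1,1]$.

- The features are in *random order* if, given the multiset $\{a_1,\dots,a_T\}$ and the history up to $x_t$, the feature $a_t$ is uniform among those not yet used. This includes i.i.d. features.
- They are *$\beta$-smoothed* relative to a probability measure $\mu$ on $\mathbb B$ if, given the history up to $x_t$, the law of $a_t$ has density at most $\beta\ge1$ relative to $\mu$.

## 3 Building Blocks: A Penalty Wrapper and Random Hulls

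**The wrapper.** We run OGD on $\mathbb B$, where projecting is just rescaling. A subroutine turns each iterate $y_t$ into a feasible point $x_t$. It also supplies a vector $n_t$ that pulls later iterates toward $\mathcal C$.

> **Algorithm 1 (Wrapper).** Input: a gradient set $\mathcal G$, a step size $\eta$, and a subroutine. Set $y_1=0$. In round $t$:
> 1. Get $(x_t,n_t)\in\mathcal C\times\mathcal G$ from the subroutine.
> 2. Play $x_t$ and observe $g_t$.
> 3. Let $y_{t+1}$ be the projection of $y_t-\eta(g_t+n_t)$ onto $\mathbb B$.

Define
$$\delta_t:=\langle g_t,x_t-y_t\rangle-\sigma_{\mathcal G}(x_t-y_t),\qquad \mathrm{Gap}_T:=\max_{u\in\mathcal C}\sum_{t=1}^T\big(\sigma_{\mathcal G}(x_t-y_t)+\langle n_t,u-y_t\rangle\big).$$

**Lemma 4.** For any subroutine and any losses,
$$\mathrm{Reg}_T\le\frac1{2\eta}+2\eta T+\sum_{t=1}^T\delta_t+\mathrm{Gap}_T .$$
If the losses are $\mathcal G$-bounded, then $\mathbb E\,\delta_t\le0$.

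**Random hulls.** The average of $k$ samples is typically at distance $1/\sqrt k$ from the mean. Their convex hull is much closer when distance is measured by the seminorm $\sigma_{\mathcal G}$. It is also close to the means of all slightly shifted distributions at once.

**Lemma 5.** Let $\mathcal G$ be a gradient set with $\omega(\mathcal G)\le w$. Let $V:\mathbb R^d\to\mathbb B$ be measurable and let $k\ge3$. Put $P=\mathrm{conv}\{V(Z_1),\dots,V(Z_k)\}$ for independent standard Gaussian vectors $Z_i$. Then
$$\mathbb E\sup_{n\in\mathcal G,\ \|h\|\le1/\sqrt{\ln k}}\Big(\big\langle n,\mathbb E_ZV(Z+h)\big\rangle-\sigma_P(n)\Big)\le\frac{Cw\ln^{3/2}k}{k}.$$

By the minimax theorem, the supremum over $n$ is the $\sigma_{\mathcal G}$-distance from $\mathbb E_ZV(Z+h)$ to $P$.

## 4 A Projection-Free Algorithm for Random Features

**Warmup: averaging perturbed leaders.** On a strongly convex set the leader $\mathcal O(\theta)$ is stable in $\theta$, and this drives the algorithm of [Mha22]. On a general set, the mean perturbed leader $\mathbb E\,\mathcal O(\theta+s\Sigma^{1/2}Z)$ is stable in the directions covered by $\Sigma$. For $\operatorname{tr}\Sigma\le1$, we can afford $s\approx\sqrt T$. The law of the perturbed leader then changes little over $\sqrt T$ rounds, so about $\sqrt T$ samples are usable at any time. Their average has error $T^{-1/4}$, which leads back to $T^{3/4}$ regret.

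**Using the whole hull.** By Lemma 5, the hull of the same samples contains a point within about $T^{-1/2}$ of the mean. We cannot identify that point, but we do not have to. If $x_t$ is the point of the hull nearest to $y_t$, then it maximizes the normal vector $n_t$ over the hull. In direction $n_t$ it therefore does at least as well as the unknown point. So we compute the perturbed leaders from the normal vectors, and leave the losses to OGD.

> **Algorithm 2 (Hull of perturbed leaders).** Input: a gradient set $\mathcal G$, a matrix $\Sigma\succeq0$ with $\mathcal G\subseteq\Sigma^{1/2}\mathbb B$, and an integer $k\ge3$.
>
> Set $s=2k\sqrt{\ln k}$. Split the rounds into blocks $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Let $\theta_b$ be the sum of the $n_t$ over all rounds before $I_b$. In round $t\in I_b$:
> 1. Draw a fresh Gaussian $Z_t$ and call $v_t=\mathcal O(\theta_b+s\Sigma^{1/2}Z_t)$.
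> 2. Let $P_b=\mathrm{conv}\{v_\tau:\tau\in I_{b-1}\}$, with $P_1=\{v_1\}$.
> 3. Return a saddle point $(x_t,n_t)$ of $\min_{x\in P_b}\max_{n\in\mathcal G}\langle n,y_t-x\rangle$.

**Theorem 6.** Let $0<w\le\rho$ satisfy $\omega(\mathcal G)\le w$ and $\operatorname{tr}\Sigma\le\rho^2$. Run Algorithm 1 with $\eta=1/(2\sqrt T)$, using Algorithm 2 with $k=2+\lceil\sqrt{(w/\rho)T\ln 2T}\rceil$ as its subroutine. This makes one LOO call per round, and for any losses
$$\mathbb E\,\mathrm{Gap}_T\le C\sqrt{w\rho T}\,\ln 2T .$$
If the losses are $\mathcal G$-bounded, then $\mathbb E\,\mathrm{Reg}_T\le2\sqrt T+C\sqrt{w\rho T}\ln2T$.

Theorem 6 does not require the form (1). It gives dimension-free $\widetilde O(\sqrt T)$ regret whenever the conditional means of the subgradients lie in a known ellipsoid of bounded trace. For random features, we can learn such an ellipsoid.

**Parameter Tuning.** In round $1$, play $\mathcal O(0)$. For $m=1,2,4,\dots$, restart the algorithm of Theorem 6 on rounds $m+1,\dots,\min(2m,T)$, with
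$$\Sigma=\frac1m\sum_{\tau\le m}a_\tau a_\tau^\top,\qquad\mathcal G=\Sigma^{1/2}\mathbb B,\qquad w=\rho=1.\tag{4}$$

**Theorem 7.** Suppose the features are in random order. For every $d$, every compact convex $\mathcal C\subseteq\mathbb B$ and every adversary, this algorithm makes one LOO call per round and satisfies
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt T\,\ln 2T .$$

Under (4), Step 3 is a least-squares problem over the simplex in $\widetilde O(\sqrt T)$ variables. Solving it to duality gap $T^{-1/2}$ adds only $\sqrt T$ to the regret. The work outside the oracle is $d\cdot\mathrm{poly}(T)$.

## 5 The Minimax Regret for Smoothed Features

A smoothed adversary is confined to a gradient set whose width is much smaller than that of the ellipsoid around it.

**Lemma 8.** If the features are $\beta$-smoothed relative to $\mu$, then the losses are $\mathcal G$-bounded for the gradient set
$$\mathcal G=\big\{\mathbb E_\mu[\varphi(a)a]:\ |\varphi|\le\beta,\ \mathbb E_\mu|\varphi|\le1\big\}.$$
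Moreover $\omega(\mathcal G)\le2\sqrt{\ln e\beta}$, and $\mathcal G\subseteq\Sigma^{1/2}\mathbb B$ for $\Sigma=\beta\,\mathbb E_\mu[aa^\top]$, which has trace at most $\beta$.

With $w=2\sqrt{\ln e\beta}$ and $\rho=2\sqrt\beta$, Theorem 6 gives the first term of (2).

**Using the width alone.** For large $\beta$ the perturbation becomes too costly. We then solve the saddle-point problem over all of $\mathcal C$, once per block.

**Lemma 9.** Let $\omega(\mathcal G)\le w$ with $w\ge1$, let $\varepsilon\in(0,1]$, and let $y\in\mathbb B$. With at most $C(w/\varepsilon)\sqrt{\ln(8/\varepsilon)}$ LOO calls, one can find $(x,n)\in\mathcal C\times\mathcal G$ such that
$$\sigma_{\mathcal G}(x-y)+\sigma_{\mathcal C}(n)-\langle n,y\rangle\le\varepsilon .$$

The proof is a level method that queries Steiner points, analysed as in [BKLLS20]. We believe that Martínez-Rubio and Guzmán recently used a similar combination for offline optimization with non-dual norms, and we claim no novelty for this lemma.

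> **Algorithm 3 (Delayed level method).** Input: $\mathcal G$, $w$ and $\varepsilon$. Use blocks of length $k$, the call bound of Lemma 9 rounded up.
> 1. During each block, apply Lemma 9 to the iterate $y_t$ from the block's first round, making one call per round.
> 2. Return the resulting pair $(x,n)$ throughout the next block.
>
> In the first block, return the first oracle answer together with $n=0$.

**Theorem 10.** Suppose the losses are $\mathcal G$-bounded and $\omega(\mathcal G)\le w$, where $1\le w\le T$. Run Algorithm 1 with subroutine Algorithm 3, $\varepsilon=(w/T)^{1/3}$ and $\eta=1/\sqrt{kT}$. This makes at most one LOO call per round, and
$$\mathbb E\,\mathrm{Reg}_T\le C\,w^{1/3}T^{2/3}\ln^{1/4}(2T).$$

**A matching lower bound.** The hard set is the product of a cube and a simplex. In each phase, the losses reveal new signs of the comparator, which makes all vertices found so far useless. They also penalize points that are concentrated on few vertices of the simplex. The number of calls needed is therefore the number of phases times the size of the simplex.

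**Theorem 11.** For all $\beta\ge1$ and integers $T,Q\ge1$, there are a dimension $d$ and a measure $\mu$ with the following property. For every randomized learner that knows $\mu$ and makes at most $Q$ calls in total, some set $\mathcal C\subseteq\mathbb B$, oracle and $\beta$-smoothed adversary force expected regret at least
$$\frac{c\,T}{\sqrt{\ln 4Q}}\ \min\Big\{\frac{(\beta\ln e\beta)^{1/4}}{Q^{1/2}},\ \frac{(\ln e\beta)^{1/6}}{Q^{1/3}},\ \frac1{Q^{1/4}}\Big\}.$$

For $\beta=1$ the features are i.i.d., and the bound is $cT/\sqrt{Q\ln4Q}$. Thus $\widetilde O(\sqrt T)$ regret needs $\widetilde\Omega(T)$ calls in the setting of Theorem 7.

Now take $Q=T$. Theorems 6 and 10 with Lemma 8 give the first two terms of (2), the second being trivial if $w>T$. Online Frank–Wolfe has regret $O(T^{3/4})$ with one call per round against any adversary [HK12], which gives the third. We obtain the following.

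**Theorem 12.** Consider $\beta$-smoothed features with a known reference measure $\mu$ and one LOO call per round. In the worst case over $d$ and $\mu$, the minimax expected regret lies between $c\,\mathcal R(\beta,T)/\sqrt{\ln 2T}$ and $C\,\mathcal R(\beta,T)\ln2T$.

## 6 Discussion

Randomness in the order of the features can replace curvature of the feasible set. It reduces the number of calls needed for $\widetilde O(\sqrt T)$ regret from about $T^2$ to about $T$, on every convex set.

Three limitations remain. First, for $\beta>1$ our algorithms use the reference measure, and we do not know the minimax regret when it is unknown. Second, we have optimized oracle calls rather than running time. Algorithm 2 stores $\widetilde O(\sqrt T)$ points and solves a convex program in each round, and Algorithm 3 computes Steiner points. Third, the bounds in Theorem 12 differ by a factor of $\ln^{3/2}T$.

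## A Proofs

### A.1 Proof of Lemma 4

For $u\in\mathcal C$,
$$\langle g_t,x_t-u\rangle=\langle g_t+n_t,y_t-u\rangle+\delta_t+\big(\sigma_{\mathcal G}(x_t-y_t)+\langle n_t,u-y_t\rangle\big).$$
Since $u\in\mathbb B$ and $\|g_t+n_t\|\le2$,
$$\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\eta\langle g_t+n_t,y_t-u\rangle+4\eta^2 .$$
Telescoping bounds the sum of the first terms by $1/(2\eta)+2\eta T$. Finally, $x_t$ and $y_t$ are fixed under $\mathbb E_t$, so $\mathbb E_tg_t\in\mathcal G$ implies $\mathbb E_t\delta_t\le0$. ∎

### A.2 Proof of Lemma 5

The case $w=0$ is trivial, so assume $w>0$. Write $v_i=V(Z_i)$, and set
$$\psi_n(z)=\big(\langle n,V(z)\rangle-\sigma_P(n)\big)_+,\qquad\Xi=\sup_{n\in\mathcal G}\mathbb E_Z\psi_n(Z).$$
By (3), $0\le\psi_n\le3w$.

**Removing the shift.** Let $0<\|h\|^2\le1/\ln k\le1$. Under $N(h,I)$, the log-likelihood ratio of $N(h,I)$ to $N(0,I)$ has law $N(\|h\|^2/2,\|h\|^2)$. It exceeds $2$ with probability at most $\exp(-9/(8\|h\|^2))\le1/k$. Hence
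$$\langle n,\mathbb E_ZV(Z+h)\rangle-\sigma_P(n)\le\mathbb E_Z\psi_n(Z+h)\le e^2\,\Xi+3w/k .$$
It remains to prove that $k\,\mathbb E\,\Xi\le Cw\ln^{3/2}k$.

**Double sampling.** Draw further independent samples $v_{k+1},\dots,v_{2k}$. Let $J$ be an independent, uniformly random $k$-subset of $\{1,\dots,2k\}$. Jensen's inequality and exchangeability give
$$k\,\mathbb E\,\Xi\le\mathbb E\sup_{n\in\mathcal G}\sum_{i\notin J}\Big(\langle n,v_i\rangle-\max_{j\in J}\langle n,v_j\rangle\Big)_+\le w+\int_{w/k}^{3w}\mathbb E\,N(\gamma)\,d\gamma,\tag{5}$$
where
$$N(\gamma):=\sup_{n\in\mathcal G}\#\Big\{i\notin J:\langle n,v_i\rangle>\max_{j\in J}\langle n,v_j\rangle+\gamma\Big\}\le k .$$
From now on, condition on $v_1,\dots,v_{2k}$.

**A cover.** By Sudakov's inequality [LT91, Theorem 3.18], for each $r>0$ the set $\mathcal G$ is covered by $\exp(Cw^2/r^2)$ Euclidean balls of radius $r$.

Given $n\in\mathcal G$, start at a center $p$ with $\|n-p\|\le r$. While some $i\le2k$ has $|\langle n-p,v_i\rangle|>\gamma/2$, add $\frac\gamma2\,\mathrm{sign}(\langle n-p,v_i\rangle)\,v_i$ to $p$. Each step decreases $\|n-p\|^2$ by at least $\gamma^2/4$, so there are at most $4r^2/\gamma^2$ steps.

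Let $\mathcal N$ be the set of possible final vectors. It does not depend on $J$, and choosing $r^2=w\gamma/\sqrt{\ln k}$ gives
$$\ln|\mathcal N|\le\frac{Cw^2}{r^2}+\frac{4r^2}{\gamma^2}\ln(4k+1)\le\frac{C'w\sqrt{\ln k}}{\gamma}.$$

**A union bound.** If $i$ is counted for $n$ in $N(\gamma)$, then the corresponding $p\in\mathcal N$ satisfies $\langle p,v_i\rangle>\max_{j\in J}\langle p,v_j\rangle$.

Fix $p$, and sort the indices by decreasing $\langle p,v_i\rangle$, breaking ties in a fixed way. For at least $l$ such indices $i$ to exist, the first $l$ indices in this order must all lie outside $J$. This has probability at most $2^{-l}$. Therefore
$$\mathbb E\,N(\gamma)\le\sum_{l\ge1}\min\{1,|\mathcal N|2^{-l}\}\le\log_2|\mathcal N|+2 .$$
Substituting into (5) gives $k\,\mathbb E\,\Xi\le7w+Cw\sqrt{\ln k}\,\ln3k$. ∎

### A.3 Proof of Theorem 6

For $t\in I_b$, the saddle-point conditions and the symmetry of $\mathcal G$ give
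$$\sigma_{\mathcal G}(x_t-y_t)=\langle n_t,y_t-x_t\rangle,\qquad\langle n_t,x_t\rangle=\sigma_{P_b}(n_t).$$
So the $t$-th summand of $\mathrm{Gap}_T$ equals $\langle n_t,u\rangle-\sigma_{P_b}(n_t)$. By (3), this is at most $3w$. If $\rho>wT$, then $\mathrm{Gap}_T\le3wT\le3\sqrt{w\rho T}$. We may therefore assume $\rho\le wT$.

Let $B=\lceil T/k\rceil$ and $\Delta_b=\theta_{b+1}-\theta_b\in k\mathcal G$. Support functions are subadditive, so
$$\mathrm{Gap}_T\le\sigma_{\mathcal C}(\theta_{B+1})-\sum_{b=1}^B\sigma_{P_b}(\Delta_b).$$
Let $\Phi(\theta)=\mathbb E\,\sigma_{\mathcal C}(\theta+s\Sigma^{1/2}Z)$. Jensen's inequality gives $\Phi\ge\sigma_{\mathcal C}$, and $\Phi(0)\le s\,\mathbb E\|\Sigma^{1/2}Z\|\le s\rho$. Thus
$$\mathrm{Gap}_T\le s\rho+\sum_{b=1}^BD_b,\qquad D_b:=\Phi(\theta_{b+1})-\Phi(\theta_b)-\sigma_{P_b}(\Delta_b).\tag{6}$$
Since $\Phi$ is $1$-Lipschitz, $D_1\le2\|\Delta_1\|\le3kw$.

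Fix $b\ge2$ and condition on the history before block $b-1$. Put $V(z)=\mathcal O(\theta_{b-1}+s\Sigma^{1/2}z)$. Then $P_b$ is the hull of $k$ independent copies of $V(Z)$.

We have $\theta_{b+1}-\theta_{b-1}\in2k\mathcal G\subseteq2k\Sigma^{1/2}\mathbb B$. Hence $\theta_{b+1}=\theta_{b-1}+s\Sigma^{1/2}h$ for some $h$ with $\|h\|\le2k/s=1/\sqrt{\ln k}$.

Since $\mathcal O(\theta)\in\partial\sigma_{\mathcal C}(\theta)$, the vector $\mathbb E_ZV(Z+h)$ is a subgradient of $\Phi$ at $\theta_{b+1}$. Writing $\Delta_b=kn$ with $n\in\mathcal G$, we obtain
$$D_b\le k\Big(\langle n,\mathbb E_ZV(Z+h)\rangle-\sigma_{P_b}(n)\Big).$$
Both $n$ and $h$ depend on the samples and on the adversary, but Lemma 5 bounds the supremum over both. It yields $\mathbb E\,D_b\le Cw\ln^{3/2}k$.

As $B-1\le T/k$, inequality (6) gives
$$\mathbb E\,\mathrm{Gap}_T\le2\rho k\sqrt{\ln k}+3kw+\frac{CwT\ln^{3/2}k}{k}.$$
Because $w\le\rho\le wT$, our $k$ is within a constant factor of $\sqrt{(w/\rho)T\ln2T}$, and $\ln k\le C\ln2T$. Each term is thus at most $C\sqrt{w\rho T}\ln2T$. The regret bound follows from Lemma 4. ∎

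### A.4 Proof of Theorem 7

In (4) we have $\operatorname{tr}\Sigma\le1$, so $\mathcal G\subseteq\mathbb B$ and $\omega(\mathcal G)\le1$. The total regret is at most $2$ plus the sum of the regrets of the epochs. Apply Lemma 4 and the gap bound of Theorem 6 to each epoch, conditionally on the past. The epoch lengths are bounded by a geometric sequence, so
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt T\ln2T+\sum_{t=2}^T\mathbb E\,\delta_t .$$

For an index set $I$, write $F_I(z)=\frac1{|I|}\sum_{\tau\in I}|\langle a_\tau,z\rangle|$. Fix $t\in(m,2m]$, and put $I=\{t,\dots,T\}$, $J=\{1,\dots,m\}$ and $z_t=x_t-y_t$.

We have $\sigma_{\mathcal G}(z_t)=(z_t^\top\Sigma z_t)^{1/2}\ge F_J(z_t)$ and $\langle g_t,z_t\rangle\le|\langle a_t,z_t\rangle|$. Random order gives $\mathbb E|\langle a_t,z_t\rangle|=\mathbb E\,F_I(z_t)$. Hence
$$\mathbb E\,\delta_t\le\mathbb E\sup_{\|z\|\le2}\big(F_I(z)-F_J(z)\big).$$

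Let $l=\min(|I|,|J|)$. Each of $F_I$ and $F_J$ is the mean of the corresponding averages over its $l$-subsets. By Jensen's inequality and exchangeability, we may therefore assume $|I|=|J|=l$.

Pair the indices of these two disjoint sets. Swapping features within any collection of pairs preserves their joint law. For independent uniform signs $\epsilon_i$, it follows that
$$\mathbb E\,\delta_t\le\frac2l\,\mathbb E\sup_{\|z\|\le2}\sum_{i\le l}\epsilon_i|\langle a_i,z\rangle|\le\frac4l\,\mathbb E\Big\|\sum_{i\le l}\epsilon_ia_i\Big\|\le\frac4{\sqrt l}.$$
The middle step is the contraction principle: applying a $1$-Lipschitz function to each coordinate does not increase a Rademacher average [LT91, Section 4.2].

Finally, $l\ge\min(t/2,\,T-t+1)$, so $\sum_t\mathbb E\,\delta_t\le C\sqrt T$. ∎

### A.5 Proof of Lemma 8

The admissible functions $\varphi$ form a symmetric, convex, weakly compact subset of $L^2(\mu)$. Hence $\mathcal G$ is a gradient set. If $a_t$ has conditional density $q\le\beta$, then $\varphi(a)=q(a)\,\mathbb E_t[\zeta_t\mid a_t=a]$ is admissible and represents $\mathbb E_tg_t$.

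Every admissible $\varphi$ has $\mathbb E_\mu\varphi^2\le\beta$. By Cauchy–Schwarz, $\sigma_{\mathcal G}(z)\le(z^\top\Sigma z)^{1/2}$ for all $z$, which means that $\mathcal G\subseteq\Sigma^{1/2}\mathbb B$.

For $\lambda\ge0$, we have $\sigma_{\mathcal G}(Z)\le\lambda+\beta\,\mathbb E_{a\sim\mu}(|\langle a,Z\rangle|-\lambda)_+$. Taking expectations gives $\omega(\mathcal G)\le\lambda+\beta e^{-\lambda^2/2}$. For $\lambda=\sqrt{2\ln\beta}$, this is $1+\sqrt{2\ln\beta}\le2\sqrt{\ln e\beta}$. ∎

### A.6 Proof of Lemma 9

The Steiner point of a nonempty compact convex set $S$ is
$$\mathrm{st}(S):=\mathbb E\,\nabla\sigma_S(Z)=\mathbb E[\sigma_S(Z)Z]\in S,$$
where the equality is Gaussian integration by parts.

Start with $S_1=\mathcal G$. While $S_i\neq\emptyset$, let $p_i=\mathrm{st}(S_i)$, call $v_i=\mathcal O(p_i)$, and set
$$l_i=\max_{j\le i}\langle p_j,y-v_j\rangle,\qquad S_{i+1}=\{p\in\mathcal G:\langle p,y-v_j\rangle\ge l_i+\varepsilon\ \text{ for all }j\le i\}.$$
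These sets are nested.

**Output.** Suppose $S_{i+1}=\emptyset$, and let $P=\mathrm{conv}\{v_1,\dots,v_i\}$. By the minimax theorem,
$$\min_{x\in P}\sigma_{\mathcal G}(y-x)=\max_{p\in\mathcal G}\min_{j\le i}\langle p,y-v_j\rangle<l_i+\varepsilon .$$
Return a minimizer $x$ and a point $n=p_j$ attaining $l_i$. Since $l_i=\langle n,y\rangle-\sigma_{\mathcal C}(n)$, this pair has the required property.

**Number of calls.** Suppose $S_{i+1}\ne\emptyset$. Then $\langle p_{i+1}-p_i,y-v_i\rangle\ge\varepsilon$, so $\|p_i-p_{i+1}\|\ge\varepsilon/2$.

The function $\psi=\sigma_{S_i}-\sigma_{S_{i+1}}$ is nonnegative and $2$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $4$, so $(\mathbb E\psi^2)^{1/2}\le\mathbb E\psi+2$.

Let $\xi$ be the unit vector along $p_i-p_{i+1}$, and let $\lambda=2\sqrt{\ln(8/\varepsilon)}$. Using Cauchy–Schwarz and $\mathbb E(\langle\xi,Z\rangle-\lambda)_+^2\le e^{-\lambda^2/2}$, we get
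$$\frac\varepsilon2\le\mathbb E[\psi(Z)\langle\xi,Z\rangle]\le\lambda\,\mathbb E\psi+(\mathbb E\psi+2)e^{-\lambda^2/4}\le(\lambda+1)\,\mathbb E\psi+\frac\varepsilon4 .$$
Thus $\omega(S_i)-\omega(S_{i+1})=\mathbb E\psi\ge\varepsilon/(4\lambda+4)$. All these widths lie in $[0,w]$, so there are at most $1+(4\lambda+4)w/\varepsilon$ calls. ∎

### A.7 Proof of Theorem 10

In the first block, each summand of $\mathrm{Gap}_T$ is at most $2$. In later blocks, the summand is at most
$$\sigma_{\mathcal G}(x_t-y_t)+\sigma_{\mathcal C}(n_t)-\langle n_t,y_t\rangle .$$
For the fixed pair $(x_t,n_t)$, this expression is $2$-Lipschitz in $y_t$. It is at most $\varepsilon$ at an iterate from at most $2k$ rounds earlier. Each OGD step has length at most $2\eta$, so the summand is at most $\varepsilon+8k\eta$.

Lemma 4 now gives
$$\mathbb E\,\mathrm{Reg}_T\le\frac1{2\eta}+2\eta T+2\min(k,T)+\varepsilon T+8k\eta T\le C\sqrt{kT}+\varepsilon T .$$
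Substituting $k\le C(w/\varepsilon)\sqrt{\ln2T}$ and $\varepsilon=(w/T)^{1/3}$ proves the claim. ∎

### A.8 Proof of Theorem 11

**The instance.** Let $M\le T$ and $k$ be positive integers, and let $b=\lceil8\ln4Q\rceil$. Take
$$\mathcal C=\frac1{\sqrt{Mb}}[-1,1]^{Mb}\times\Big\{z\in\mathbb R^k_{\ge0}:\sum_iz_i=1\Big\}.$$
This set lies in $\sqrt2\,\mathbb B$, and rescaling it changes only constants. Write its points as $x=(x^1,\dots,x^M,z)$, with blocks $x^j\in\mathbb R^b$. The oracle returns the first maximizing vertex in a fixed order.

Draw independent uniform vectors $\gamma_j\in\{\pm b^{-1/2}\}^b$, and view $\gamma_j$ as a vector supported on block $j$. Use $M$ phases of $\lfloor T/M\rfloor$ rounds each, followed by zero losses. Let $z_t$ be the simplex part of $x_t$, and let $\hat z_t=z_t/\|z_t\|$.

**Lemma 13.** Suppose $Mk\ge32Q$ and $\varepsilon>0$. Suppose that in phase $j$ the adversary uses linear losses, depending only on $\gamma_j$, $x_t$ and fresh randomness, such that
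$$\mathbb E_t[g_t\mid\gamma_1,\dots,\gamma_M]=\varepsilon\big(-\sqrt M\,\gamma_j+\sqrt k\,\hat z_t\big).\tag{7}$$
Then every learner making at most $Q$ calls has expected regret at least $\varepsilon T/32$.

*Proof.* We first show that, almost surely, $x_t$ lies in the hull of the vertices returned so far. Fix a set $U$ of vertices. On the event that exactly the vertices of $U$ have been returned, the run coincides with the run on $\mathrm{conv}\,U$ under the same tie-breaking order and the same randomness. Feasibility on that set forces $x_t\in\mathrm{conv}\,U$. There are finitely many sets $U$, so the claim follows.

Take the comparator $u=(\gamma_1/\sqrt M,\dots,\gamma_M/\sqrt M,\mathbf 1/k)\in\mathcal C$. Let $\chi_j(x)=\sqrt M\langle\gamma_j,x^j\rangle$, which is at most $1$ on $\mathcal C$. By (7), the conditional expected regret against $u$ in a round of phase $j$ is at least
$$\varepsilon\big(1-\chi_j(x_t)\big)+\varepsilon\big(\sqrt k\,\|z_t\|-1\big).\tag{8}$$
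Both terms are nonnegative.

Call phase $j$ *good* if it contains at most $2Q/M$ calls and every vertex returned before it has $\chi_j\le1/2$. At most $M/2$ phases violate the first condition.

The vertices returned before phase $j$ are independent of $\gamma_j$. For each of them, $\chi_j$ is an average of $b$ independent signs. By Hoeffding's inequality, the second condition fails with probability at most $Qe^{-b/8}\le1/4$. The expected number of good phases is therefore at least $M/4$.

In a good phase, write $x_t$ as a convex combination of returned vertices. Let $\alpha$ be the total weight of those returned during the phase.

- If $\alpha\le1/2$, then $1-\chi_j(x_t)\ge1/4$.
- If $\alpha>1/2$, then $z_t$ puts mass more than $1/2$ on at most $2Q/M\le k/16$ coordinates. Hence $\sqrt k\,\|z_t\|\ge2$.

In both cases (8) is at least $\varepsilon/4$. The expected regret is at least $\frac M4\lfloor T/M\rfloor\frac\varepsilon4\ge\varepsilon T/32$. ∎

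**Parameters.** Let $w=\sqrt{\ln e\beta}\in[1,\sqrt\beta]$, and let $\varepsilon_*\le1$ be the minimum appearing in Theorem 11. For a small absolute constant $c_0$, set
$$M=\big\lceil6\min(\varepsilon_*^{-2},\sqrt\beta/\varepsilon_*)\big\rceil,\qquad k=\big\lceil6\min(\varepsilon_*^{-2},w/\varepsilon_*)\big\rceil,\qquad\varepsilon=\frac{c_0\varepsilon_*}{\sqrt b}.$$
Both minima are at least $1$, so $M$ and $k$ are at most $7$ times the respective minimum. Also,
$$Mk\ge36\min\big\{\varepsilon_*^{-4},\ w\varepsilon_*^{-3},\ w\sqrt\beta\,\varepsilon_*^{-2}\big\}\ge36Q .$$

If $M>T$, then $\varepsilon_*T\le\sqrt{7T}$. In that case take $\mathcal C=[-1,1]$, $a_t=1$, and linear losses with independent random signs. This gives regret at least $c\sqrt T$, which suffices. So assume $M\le T$. It remains to realize (7) with $\beta$-smoothed features.

**The reference measure.** Partition the $M$ blocks into $J=\min(M,\lfloor\beta\rfloor)$ nonempty groups, each with at most $1+2M/\beta$ blocks. Let $\mu_i$ be uniform on the unit sphere in the coordinates of group $i$. Let $\mu_0$ be uniform on the unit sphere in the $k$ simplex coordinates. Set
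$$\mu=\frac12\mu_0+\frac1{2J}\sum_{i=1}^J\mu_i .$$

**The adversary.** In a round of phase $j$, the adversary uses $\ell_t(r)=\zeta_tr$. It picks one of the following options, each with probability $1/2$. The numbers $c_1,c_2\in[0,1]$ are specified below.

1. It draws $a_t$ from the $\mu_i$ whose group contains block $j$, and sets $\zeta_t=-c_1\,\mathrm{sign}\langle a_t,\gamma_j\rangle$. By rotational invariance, the mean gradient is $-c_1m_1\gamma_j$, where
$$m_1=\mathbb E|\langle a_t,\gamma_j\rangle|\ge\frac{c}{\sqrt{b(1+2M/\beta)}}.$$
2. It draws $a_t$ from $\mu_0$ conditioned on the event $\{|\langle a,\hat z_t\rangle|\ge h\}$, with $h$ chosen so that this event has probability $1/\beta$. It sets $\zeta_t=c_2\,\mathrm{sign}\langle a_t,\hat z_t\rangle$. The mean gradient is $c_2m_2\hat z_t$, where $m_2=\mathbb E|\langle a_t,\hat z_t\rangle|$.

The resulting law has density at most $\max(J,\beta)=\beta$ relative to $\mu$.

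We next bound $m_2$. Under $\mu_0$, the variable $\xi=|\langle a,\hat z_t\rangle|$ has density at least $c\sqrt k(1-r^2)^{(k-3)/2}\ge c\sqrt k\,e^{-kr^2}$ at each $r\in[0,1/2]$. For $r\le1/4$, integrating over $[r,r+1/(4\sqrt k)]$ gives $\mathbb P(\xi\ge r)\ge c'e^{-2kr^2}$. Hence
$$h\ge\min\Big\{\tfrac14,\ \sqrt{(\ln c'\beta)_+/(2k)}\Big\}.$$
Since $m_2\ge\max(h,\mathbb E\xi)$ and $\mathbb E\xi\ge c/\sqrt k$, we conclude that $m_2\ge c\min(1,w/\sqrt k)$.

Equation (7) holds with $c_1=2\varepsilon\sqrt M/m_1$ and $c_2=2\varepsilon\sqrt k/m_2$. Our parameters satisfy
$$\varepsilon^2Mb\,(1+2M/\beta)\le105\,c_0^2,\qquad\varepsilon\sqrt k\le\sqrt7\,c_0,\qquad\varepsilon k\le7c_0w .$$
So $c_1,c_2\le1$ when $c_0$ is small enough. Lemma 13 then gives expected regret at least $c_0\varepsilon_*T/(32\sqrt b)$, which proves the theorem. ∎
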